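# Streaming Algorithms and Lower Bounds for Sampling Large Graphlets

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-graphlet of an $n$-vertex graph is a connected induced subgraph on $k$ vertices. Bourreau et al. showed how to sample uniform $k$-graphlets from an edge stream in near-linear memory, assuming $k=o(\log n)$ and paying a factor $k^{O(k)}$. We ask how much memory is needed when $k$ is larger. For every $\log n\le k\le n$ the answer is $n^{2-\Theta((\log n)/k)}/k$, up to polylogarithmic factors. Two passes suffice to sample within total variation distance $1/n$ in this much memory, and the lower bound holds for any polylogarithmic number of passes. Thus an exponential dependence on $k$ is unconditionally necessary. The memory is nevertheless truly subquadratic when $k$ is any constant multiple of $\log n$. It becomes nearly quadratic around $k=\log^2 n$, and then falls back to near-linear. We also show that the one-pass complexity is $\tilde\Theta(n^2/k)$ for all $k\ge 2\log n$.

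## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. In Graphlet Sampling one must output a uniformly random $k$-set $S\subseteq V$ such that $G[S]$ is connected. In the streaming model, the algorithm reads the edges in adversarial order, in a few passes, and should use much less memory than $G$ occupies.

Bourreau, Bressan, Chan, Kuang and Sozio [BBC+24] gave an algorithm for this setting. After $O(\log n)$ passes, it uses $M=\Omega(n\log n)$ words to produce $Mk^{-O(k)}$ samples every $O(k)$ passes. They also proved that $p$ passes require $\Omega(n/p)$ bits. Their algorithm assumes $k=o(\log n)$, which they justify by observing that every known sampler loses a factor $k^{O(k)}$.

For running time, some such loss is expected, because the problem is NP-hard when $k$ is part of the input [RŠ20]. NP-hardness says nothing about memory, however. Indeed, the case $k=n$ is graph connectivity, for which a spanning forest suffices. The known lower bound leaves open that $\tilde O(n)$ bits are enough for every $k$. The known algorithms leave open that one must store essentially all of $G$ as soon as $k=\log n$. We show that neither is the case.

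### 1.1 Contributions

An *$\varepsilon$-sampler* outputs a vertex set whose distribution is within total variation distance $\varepsilon$ of a uniform $k$-graphlet. If there is no $k$-graphlet, it reports this with probability at least $1-\varepsilon$.

**A two-pass algorithm.** Our upper bound is the following.

**Theorem 1.1.** *There is a constant $c>0$ such that, for all $\log n\le k\le n$, there is a two-pass $(1/n)$-sampler using $\tilde O\big(n^{2-c(\log n)/k}/k\big)$ bits.*

**A matching lower bound.** More passes do not change the form of this bound.

**Theorem 1.2.** *There is a constant $C$ such that, for all $\log n\le k\le n$, every $p$-pass $(1/3)$-sampler with $M$ bits of memory satisfies*
$$pM=\Omega\left(\frac{n^{2-C(\log n)/k}}{k\log^2 n}\right).$$

With polylogarithmically many passes, the two theorems give:

| Graphlet size | Optimal memory |
|---|---|
| $k=K\log n$, with $K$ a large constant | $n^{2-\Theta(1/K)}$ |
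| $\omega(\log n)\le k\le n^{o(1)}$ | $n^{2-o(1)}$ |
| $\log^2 n\le k\le n$ | $\tilde\Theta(n^2/k)$ |

In particular, no sampler achieves $pM\le n^{2-\delta}\,2^{o(k)}$ for a fixed $\delta>0$.

**Graphlet sparsifiers.** For $k\ge\log^2 n$, the upper bound comes from a sparse subgraph that retains almost all graphlets. This also settles the one-pass problem, and shows that Theorem 1.1 needs its second pass.

**Theorem 1.3.** *For every $k\ge3$, a deterministic one-pass algorithm with $\tilde O(n^2/k)$ bits finds a subgraph $H\subseteq G$ with $O(n^2\log^2n/k)$ edges in which all but an $n^{-2}$ fraction of the $k$-graphlets of $G$ remain connected. Hence there is a one-pass $n^{-2}$-sampler with $\tilde O(n^2/k)$ bits. For $2\log n\le k\le n$, every one-pass $(1/3)$-sampler needs $\Omega(n^2/k)$ bits.*

These results concern memory and passes only. Unlike the algorithm of [BBC+24], our samplers use exhaustive search on the stored data and are not exactly uniform.

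### 1.2 Related Work

The closest works are [BBC+24] and its successor [BCKS26], both based on Bressan's sampler [Bre23]. The successor reduces preprocessing to $O(1/\delta)$ passes with $\tilde O(n^{1+\delta})$ memory, and retains the factor $k^{O(k)}$. We know of no earlier superlinear streaming lower bound for Graphlet Sampling, nor of a subquadratic few-pass sampler covering all $k=\Theta(\log n)$.

Read-McFarland and Štefankovič [RŠ20] and Blanca, Cannon and Perkins [BCP22] study the time needed to sample connected sets, including under the weights $x^{|S|}$ that appear in our proofs. Making a planted solution dominate a counting problem, as our lower bound does, is an idea going back to [JVV86].

Goemans and Vondrák [GV06] show that $O(n\log n/\sigma)$ edges cover the minimum spanning forest of almost every random induced subgraph of vertex density $\sigma$. Our sparsifier and its size bound follow their idea. The new difficulty is that a uniform graphlet is a random set conditioned on an event that may be exponentially unlikely. We handle it with Lemma 3.1, which is in the spirit of pattern theorems for lattice animals [Mad99] but holds in every graph.

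We also use a counting lemma of Fomin and Villanger [FV12], a variant of the greedy spanner [ADD+93], and the ideas of spread families [ALWZ21] and planting [MNSZ22].

## 2 Preliminaries

Logarithms are binary and $n$ is sufficiently large. We identify a graphlet with its vertex set. We write $\partial S$ for the set of vertices outside $S$ with a neighbor in $S$, and put $\mathcal N[S]=S\cup\partial S$. A *$\rho$-random set* contains each vertex independently with probability $\rho$.

Let $N_j$ be the number of connected $j$-sets. Deleting a leaf of a spanning tree shows that $N_{j+1}\le nN_j$.

**Computational model.** Memory is measured in bits and time is unrestricted. The algorithm may toss biased coins. We omit rounding where it is immaterial.

**Two standard facts.** The first is a rooted form of the lemma of [FV12].

**Lemma 2.1.** *Let $A,Z\subseteq V$ be disjoint. Consider the sets $S\supseteq A$ that avoid $Z$ and such that every component of $G[S]$ meets $A$. At most $\binom yu$ of them have $|S\setminus A|=u$ and $|\mathcal N[S]\setminus(A\cup Z)|\le y$.*

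*Proof.* Start by accepting $A$. Repeatedly take the smallest unqueried vertex outside $A\cup Z$ that has an accepted neighbor, and accept it if it lies in $S$. There are at most $y$ queries. The answers, padded with zeros, form a string of length $y$ with $u$ ones, and they determine $S$. ∎

**Lemma 2.2.** *A connected set of $j+1\ge4$ vertices is the union of two connected sets that share exactly one vertex, each of size between $j/3+1$ and $2j/3+1$.*

*Proof.* Each branch at a centroid of a spanning tree has at most $2j/3$ edges. Take a branch with at least $j/3$ edges if there is one. Otherwise, collect branches until they first have at least $j/3$ edges. The remaining branches form the other set. ∎

## 3 Streaming Algorithms for Large Graphlets

Section 3.1 gives the one-pass algorithm. It implies Theorem 1.1 for $k\ge\log^2n$, where $n^{(\log n)/k}\le2$. Sections 3.2 and 3.3 treat $\log n\le k\le\log^2n$. Full proofs are in Appendices A–C.

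### 3.1 Sparsifying in One Pass

The main ingredient improves the trivial bound $N_j\le nN_{j-1}$ by a factor of almost $j$.

**Lemma 3.1.** *There is a constant $C_1\ge 1$ such that every graph satisfies $N_j\le C_1\frac{n\log n}{j}N_{j-1}$ for all $2\le j\le n$.*

Put $x=k/(2C_1n\log n)$ and $\sigma=x/(2\lceil4\log n\rceil)$.

> **Algorithm 1** SPARSIFY
> 1. Let $H$ be the empty graph on $V$.
> 2. For each edge $uv$ of the stream, compute the probability that a $\sigma$-random set contains all inner vertices of some $u$–$v$ path in $H$. If it is less than $1/2$, add $uv$ to $H$.

**Lemma 3.2.** *The graph $H$ has at most $2n/\sigma$ edges. At most $n^{-2}N_k$ of the $k$-graphlets of $G$ are disconnected in $H$.*

**Proof intuition.** Give weight $x^{|S|}$ to every connected set of size at least $k$. By Lemma 3.1, half of the weight lies on size exactly $k$. Under this distribution, each newly examined neighbor belongs to the set with conditional probability at least $x/2$. So the set almost surely contains a detour around each of its discarded edges.

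### 3.2 Replacing Edges by Detours

Now let $\log n\le k\le\log^2n$. Let $\alpha$ be the constant of Lemma 3.4 below, and set
$$r=\left\lceil\frac{8(\alpha+1)k}{\log n}\right\rceil+10,\qquad Q=n^{1/200},\qquad \theta=36k^2Q^{-1/r},\qquad \rho=n^{-1/8}.$$
Note that $r\le k$. If $\theta\ge1$ or $m\le kn^{3/2}$, the algorithm stores $G$ and samples exactly. The second condition is tested during the first pass. From now on we assume that neither holds.

In the first pass we build a graph $W$. An arriving edge $uv$ is added if $W$ currently has fewer than $\theta n^2$ paths of length three from $u$ to $v$. A pair $uv$ is *virtual* if the final $W$ has at least $\theta n^2$ such paths. Every edge of $G$ is in $W$ or is virtual, but a virtual pair need not be an edge.

Let $\mathcal G^+$ be the family of $k$-sets $S$ such that $G[S]$ can be made connected by adding at most $r$ virtual pairs.

**Lemma 3.3.** *The graph $W$ has at most $\theta^{1/3}n^2$ edges, and $|\mathcal G^+|\le QN_k$.*

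### 3.3 Sampling in Two Passes

We can therefore afford to be uncertain about the edges among $r$ vertices of the sample. The other $k-r$ vertices will come from a random set whose incident edges are all stored. This works because a typical graphlet has only $O(k/\log n)$ vertices that are hard to replace, which we deduce from the next lemma.

**Lemma 3.4.** *Let $\lambda=N_k^{1/(k-1)}\ge1$. For an absolute constant $\alpha$, at most $4^{-k}N_k$ of the $k$-graphlets have $|\partial S|>\alpha k\lambda$.*

For $R\subseteq V$, let $G_R$ consist of $W$, the edges of $G$ incident with $R$, and the virtual pairs inside $V\setminus R$. Then $G\subseteq G_R$. Define
$$F(R)=\{S:\ |S|=k,\ |S\setminus R|=r,\ G_R[S]\text{ is connected}\}.$$
A spanning tree of $G_R[S]$ has fewer than $r$ edges inside $S\setminus R$, so $F(R)\subseteq\mathcal G^+$. A graphlet $S$ belongs to $F(R)$ exactly when $|S\setminus R|=r$. For a $\rho$-random $R$, this event has probability
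$$\pi=\tbinom kr\rho^{k-r}(1-\rho)^r.$$

Let $R^S$ denote a $\rho$-random set conditioned on that event. It can be generated as $(R'\cup S)\setminus K$, where $R'$ is $\rho$-random and $K$ is a uniform $r$-subset of $S$. Put
$$a_\tau(S)=\Pr\big[|F(R^S)|\le\tau\big],\qquad \tau_0=6\pi QN_k.$$

**Lemma 3.5.** *All but $2n^{-2}N_k$ graphlets $S$ satisfy $a_{\tau_0}(S)\ge1/Q$.*

The sampler runs $Q^9$ independent copies of Algorithm 2 in parallel and returns the first success. All $\rho$-random sets, including the sets $R'$, are drawn in advance. Their incident edges are stored during the first pass.

> **Algorithm 2** TRIAL
> 1. Draw $Q^3$ independent $\rho$-random sets $R_i$, and let $\tau=24Q^2\max_i|F(R_i)|$.
> 2. Draw a $\rho$-random set $R$. Fail unless $0<|F(R)|\le\tau$.
> 3. With probability $|F(R)|/\tau$, choose $S$ uniformly from $F(R)$. Otherwise fail.
> 4. In the second pass, store the edges incident with $S$. Fail if $G[S]$ is disconnected.
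> 5. Draw $Q^2$ independent copies of $R^S$. Let $J$ be the index of the first with $|F(R^S)|\le\tau$, or $J=Q^2$ if there is none.
> 6. With probability $J/Q^2$, return $S$. Otherwise fail.

**Proof intuition.** Step 1 finds a threshold slightly above $\tau_0$ without knowing $N_k$. Steps 2–4 select each graphlet with probability proportional to $a_\tau(S)$. The waiting time $J$ has mean almost exactly $1/a_\tau(S)$, so Step 6 cancels this bias.

## 4 Space Lower Bounds

We use two results from communication complexity. Deciding whether two subsets of an $N$-element universe intersect requires $\Omega(N)$ bits [KS92, Raz92]. If Alice sends one message from which Bob must recover a specified bit of her $N$-bit string, the message needs $\Omega(N)$ bits [KNR99]. Both hold for randomized protocols with any constant error below $1/2$.

The main case of Theorem 1.2 is $(32/\gamma)\log n\le k\le n/\log n$, where $\gamma=10^{-6}$. For a small absolute constant $\varepsilon_0$, set
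$$\Lambda=\frac nk,\qquad t=\Big\lfloor\min\Big\{\frac{\gamma k}{\log n},\log n\Big\}\Big\rfloor,\qquad g=\Big\lfloor\frac{\gamma k}{t\log n}\Big\rfloor,$$
$$\varepsilon=\varepsilon_0n^{-16/t},\qquad q=\lfloor(\varepsilon\Lambda)^{1/4}\rfloor,\qquad h=q^4.$$
Then $t\ge32$ and $g\ge1$. Also $\varepsilon\Lambda=\Omega(\log n)$: either $t=\lfloor\log n\rfloor$ and $\varepsilon=\Omega(1)$, or $k=O(\log^2n)$ and $\varepsilon=\Omega(n^{-1/2})$. Hence $h=\Theta(\varepsilon\Lambda)$.

**The construction.** The graph has a vertex $z$ and $g$ disjoint gadgets. In each gadget Alice holds a set $X$ and Bob a set $Y$, both subsets of $[q]^4\times[q]^4$. A gadget has two kinds of parts.

- **Columns.** Column $s\in[t]$ has two *layers*, $A_s=\{a^s_i\}$ and $B_s=\{b^s_j\}$, each indexed by $[q]^4$. The vertex $z$ is adjacent to all of $A_s$. For odd $s$, the edge $a^s_ib^s_j$ is present when $(i,j)\in X$. For even $s$, it is present when $(i,j)\in Y$.
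- **Checks.** There is a check for each pair $(A_s,A_{s+1})$ or $(B_s,B_{s+1})$ and each digit position $d\in[4]$. It has $D$ *points* and $2q$ *hubs* $L_y,R_y$, where $y\in[q]$. Hub $L_y$ is adjacent to a set $P_y$ of points, and to the vertices of the earlier layer whose $d$-th digit is $y$. Hub $R_y$ is adjacent to the points of the check outside $P_y$, and to the vertices of the later layer whose $d$-th digit is $y$.

To define $P_y$, choose $w$ with $q<2^w\le2q$, and identify $[q]$ with distinct nonzero vectors of $\mathbb F_2^w$. Let $D\in[48\Lambda\log n,50\Lambda\log n]$ be a multiple of $2^w$, and label the points evenly by $\mathbb F_2^w$. Then $P_y$ consists of the points whose label is orthogonal to $y$. A pair $\{L_y,R_y\}$ partitions the points of its check. Any other set of at most two hubs misses at least $D/4$ of them.

The gadgets have at most $420gt\Lambda\log n\le n/1000$ vertices in total. All remaining vertices are *reservoir points*, adjacent only to $z$.

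A vertex set *reveals* a gadget if it meets some column of that gadget in exactly $\{a^s_i,b^s_j\}$, where $(i,j)\in X\cap Y$.

**Lemma 4.1.** *If a gadget has $X\cap Y\ne\emptyset$, then a uniform $k$-graphlet reveals it with probability $1-o(1)$.*

**Proof intuition.** Most graphlets reach as many points as possible while spending few vertices elsewhere. The cheapest way to do so is to use one pair from $X\cap Y$ in every column. Avoiding such a pair causes a defect in a constant fraction of the columns. Each defect reduces the count only by a factor $O(\varepsilon)$, but $\Omega(t)$ defects outweigh the free choice of a pair. A check needs $\Theta(\log n)$ vertices of the graphlet to be effective. This limits $t$ to $O(k/\log n)$ and produces the exponent in Theorem 1.2. Appendix D gives the proofs.

## 5 Conclusion and Future Work

We have determined the memory needed to sample $k$-graphlets from a stream for all $k\ge\log n$, up to polylogarithmic factors and the constant multiplying $(\log n)/k$ in the exponent. That constant remains open. So do the questions of whether near-linear memory suffices for all $k\le\delta\log n$, for some fixed $\delta>0$, and whether Theorem 1.1 can be achieved in time $2^{O(k)}\mathrm{poly}(n)$.

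## A Proofs for Section 3.1

### A.1 Proof of Lemma 3.1

Let $I=2^{17}$ and $\mu=\lceil C_0n\log n/j\rceil$, where the constant $C_0$ is large in terms of $I$. We prove $N_j\le2\mu N_{j-1}$. This is trivial if $\mu\ge n$, so assume $j\ge C_0\log n$.

For connected $S$, let $\ell(S)$ be the maximum number of leaves in a spanning tree of $G[S]$. Extending a tree never decreases its number of leaves. Hence every connected $A\subseteq S$ satisfies
$$\ell(A)\le\ell(S)\qquad\text{and}\qquad|\partial A\cap S|\le\ell(S).\tag{1}$$
Call a connected $j$-set $S$ *thin* if $\mu\ell(S)\le|\partial S|$.

**Sets that are not thin.** Let each such $S$ send weight $1/\ell(S)$ to $S\setminus\{v\}$ for every leaf $v$ of a fixed optimal spanning tree. A recipient $A$ has $|\partial A|\le|\partial S|+1\le\mu\ell(S)$. It therefore receives at most $\mu/|\partial A|$ from each of at most $|\partial A|$ sets. So at most $\mu N_{j-1}$ sets are not thin. It remains to show that at most $N_j/2$ sets are thin.

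**Types.** Let $S$ be thin. Put $b=|\partial S|$ and $\ell=\lfloor b/\mu\rfloor\ge\ell(S)\ge2$. For $0\le i\le I$, put $s_i=2^i\cdot5\ell\lceil\log n\rceil$. Since $b,j\le n$, a large $C_0$ ensures $s_I\le\min\{b/I,\,j/4\}$.

By Lemma 2.2, $S$ has a connected subset of size at most $3j/4$ that is adjacent to at least half of $\partial S$. Grow it to $S$ one vertex at a time, keeping it connected. Let $A_i$ be the set of size $j-s_i$ in this chain. Then $|\partial A_i|\ge b/2$.

The sets $\mathcal N[A_{i-1}]\setminus\mathcal N[A_i]$, for $1\le i\le I$, are disjoint subsets of $\mathcal N[S]\setminus A_I$, which has at most $2b$ elements. So one of them has size at most $2b/I$. Choose such an $i$, and call $(b,i)$ the *type* of $S$. Now fix a type, put $s=s_i$, and let $\mathcal A$ be the family of sets $A_i$ arising from thin sets of this type.

**Each member of $\mathcal A$ has few thin extensions.** Fix $A_i$. By (1), the set $Y=A_{i-1}\cap\partial A_i$ has at most $\ell$ elements, so there are at most $(n+1)^\ell\le2^s$ choices for it.

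Apply Lemma 2.1 with $A=A_i\cup Y$, $Z=\partial A_i\setminus Y$, $y=\lfloor 2b/I\rfloor$ and $u=s/2-|Y|$. Since $u\le s/2\le y$, there are at most $(4eb/(Is))^{s/2}$ choices for $A_{i-1}$. A second application, with $A=A_{i-1}$, $Z=\emptyset$, $y=2b$ and $u=s/2$, gives at most $(4eb/s)^{s/2}$ choices for $S$. The number of thin sets of our type is thus at most
$$|\mathcal A|\left(\frac{8eb}{s\sqrt I}\right)^s.\tag{2}$$

**A $j$-set $U$ contains at most $4^s$ members of $\mathcal A$.** For $A\in\mathcal A$, take the breadth-first tree of $G[A]$ from its smallest vertex, breaking ties by label. It has at most $\ell$ leaves by (1). Let $E_1$ be the set of vertices whose number of children is not one, and let $E_2$ be the set of their children. Both have size at most $2\ell$. The *record* of $A$ consists of its root, $E_1$ and $E_2$. There are at most $n^{5\ell}\le2^s$ records.

Given $U$ and a record, run the following randomized search. Initially the root is seen and enqueued. When $v$ leaves the queue, let $Y_v$ be its unseen neighbors in $U$, and mark them all as seen. If $v\in E_1$, enqueue $Y_v\cap E_2$ in order of label. Otherwise enqueue one uniform element of $Y_v$, if there is any. Output all vertices that were ever enqueued.

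Suppose $A\subseteq U$ has this record. As long as the search agrees with the breadth-first search of $G[A]$, the children of $v$ are exactly $Y_v\cap A$. The sets $Y_v\setminus A$ are disjoint subsets of $U\setminus A$, which has size $s$. So the search outputs $A$ with probability at least
$$\prod_{v\in A\setminus E_1}\frac1{|Y_v|}\ \ge\prod_{v\in A\setminus E_1}2^{-(|Y_v|-1)}\ \ge\ 2^{-s}.$$
At most $2^s$ members of $\mathcal A$ inside $U$ can therefore share a record, which proves the claim.

**Conclusion.** Adding any $s$ boundary vertices to a member of $\mathcal A$ gives a connected $j$-set. Hence $|\mathcal A|(b/(2s))^s\le4^sN_j$. By (2), our type contains at most
$$(64e/\sqrt I)^sN_j\le2^{-s}N_j\le n^{-20}N_j$$
sets. There are at most $nI$ types, so at most $N_j/2$ sets are thin. ∎

### A.2 Proof of Lemma 3.2

Let $R$ be $\sigma$-random. Call a stored edge $uv$ *active* if $u,v\in R$ and no path of earlier stored edges joins them inside $R$. Each stored edge is active with probability at least $\sigma^2/2$. The active edges form a forest on $R$. Taking expectations gives $|E(H)|\sigma^2/2\le\sigma n$.

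For the second claim assume $N_k>0$. Draw $S$ from the connected sets of $G$ of size at least $k$, with probability proportional to $x^{|S|}$. Lemma 3.1 gives $xN_j\le N_{j-1}/2$ for $j>k$. Hence $\Pr[|S|=k]\ge1/2$.

Fix a discarded edge $uv$, and condition on $u,v\in S$ if this has positive probability. Explore the component of $u$ in $H[S]$. At each step, ask whether an unqueried $H$-neighbor $w$ of the part already found lies in $S$. Stop if $v$ is reached.

Among the sets consistent with previous answers, the map $S\mapsto S\cup\{w\}$ injects those without $w$ into those with $w$, and multiplies weights by $x$. Each answer is therefore positive with conditional probability at least $x/(1+x)\ge x/2$.

Generate the answers by comparing these conditional probabilities with independent uniform variables $\xi_w\in[0,1]$. The exploration then reaches $v$ whenever $\{w:\xi_w\le x/2\}$ contains the inner vertices of a $u$–$v$ path in $H$. This set stochastically dominates a union of $\lceil4\log n\rceil$ independent $\sigma$-random sets. Since $uv$ was discarded, the exploration misses $v$ with probability at most $n^{-4}$.

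If $H[S]$ is disconnected, some discarded edge joins two of its components. By a union bound this has probability at most $n^{-2}/2$, and so at most $n^{-2}$ conditioned on $|S|=k$. ∎

The probabilities in Algorithm 1 can be computed by enumeration in $\tilde O(n)$ additional bits. A uniform $k$-graphlet of $H$ can be drawn in the same way. This proves the upper bounds of Theorem 1.3.

## B Proofs for Section 3.2

**Proof of Lemma 3.3.** Note that $\theta\ge12k/n$. Let $w=|E(W)|$. Charging each 4-cycle to its last stored edge shows that $W$ has at most $\theta n^2w$ such cycles. Its number of closed 4-walks is thus at most $8\theta n^2w+4nw\le12\theta n^2w$. This number is also at least $(2w/n)^4$, because the largest adjacency eigenvalue is at least the average degree. Hence $w\le\theta^{1/3}n^2$.

Let $n_j$ count the $k$-sets $S$ that need exactly $j\le r$ virtual pairs to become connected. For each $S$, fix an ordered list of such pairs. Replace them in turn by paths of length three in $W$ whose inner vertices have not been used yet. At most $3k$ vertices are ever used, and each is an inner vertex of at most $2n$ of the paths for a given pair. So every replacement has at least $\theta n^2-6kn\ge\theta n^2/2$ choices.

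The result is a connected $(k+2j)$-set of $G$ together with a sequence of $2j$ of its vertices. These data determine $S$ and the choices. Therefore
$$n_j(\theta n^2/2)^j\le(3k)^{2j}N_{k+2j}\le(3kn)^{2j}N_k,$$
that is, $n_j\le(Q^{1/r}/2)^jN_k$. Since $\theta<1$, we have $Q^{1/r}/2\ge2$. Summing over $j\le r$ gives $|\mathcal G^+|\le2^{1-r}QN_k\le QN_k$. ∎

## C Proofs for Section 3.3

We use the inequality $\binom yu\le\lambda^u(1+1/\lambda)^y\le\lambda^ue^{y/\lambda}$.

### C.1 Proof of Lemma 3.4

Let $\beta\ge1$ and $0\le j\le k-1$. A connected $(j+1)$-set with at least $\beta k$ boundary vertices extends to a $k$-graphlet in at least $\beta^{k-1-j}$ ways, by adding boundary vertices. A graphlet has $2^k$ subsets. So the number of such $(j+1)$-sets is at most
$$2^kN_k\,\beta^{-(k-1-j)}.\tag{3}$$

Consider the connected $(j+1)$-sets containing a given vertex. By (3) with $\beta=\lambda$, at most $2^k\lambda^j$ of them have at least $\lambda k$ boundary vertices. By Lemma 2.1 with $y=\lfloor2\lambda k\rfloor$, there are at most $e^{2k}\lambda^j$ others. In total there are at most $10^k\lambda^j$.

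Now let $S$ be a $k$-graphlet with $|\partial S|>\alpha k\lambda$. Split it into $S_1,S_2$ by Lemma 2.2, labeled so that $|\partial S_1|\ge\alpha k\lambda/2$. Write $|S_2|=j+1$, where $j\ge(k-1)/3$. By (3), there are at most $2^kN_k(\alpha\lambda/2)^{-j}$ choices for $S_1$. There are then at most $k$ choices for the shared vertex, and at most $10^k\lambda^j$ for $S_2$. Summing over $j$ gives at most
$$k^2\,20^k(\alpha/2)^{-(k-1)/3}N_k$$
graphlets. For a large constant $\alpha$ this is at most $4^{-k}N_k$. ∎

### C.2 Proof of Lemma 3.5

Since $m>kn^{3/2}$, some vertex has degree at least $k\sqrt n$. Counting the stars at that vertex gives $\lambda\ge\sqrt n$.

Call a graphlet *ordinary* if $|\partial S|\le\alpha k\lambda$. By Lemma 3.4, at most $n^{-2}N_k$ graphlets are not ordinary. By Lemma 2.1 and the choice of $r$, the number of ordinary graphlets containing a given $j$-set, for $j\ge1$, is at most
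$$e^{(\alpha+1)k}\lambda^{k-j}\le n^{(r-10)/4}\,n^{-(j-1)/2}N_k.\tag{4}$$

Call a nonempty set $T$ *heavy* if more than $(\rho/k)^{|T|}|\mathcal G^+|$ members of $\mathcal G^+$ contain it. By double counting, at most $(k^2/\rho)^j$ sets of size $j$ are heavy. Summing over the compositions of $j$, at most $(2k^2/\rho)^j\le n^{j/4}$ sets of size $j$ are disjoint unions of heavy sets. By (4), the number of ordinary graphlets containing such a union of size greater than $r$ is at most
$$\sum_{j>r}n^{j/4}\,n^{(r-10)/4}\,n^{-(j-1)/2}N_k\le n^{-2}N_k.$$

Let $S$ be any other ordinary graphlet. A maximal family of disjoint heavy subsets of $S$ covers at most $r$ vertices. Extend its union to an $r$-set $K_0\subseteq S$. Then $S\setminus K_0$ has no heavy subset.

In the generation of $R^S$, condition on $K=K_0$. If $S'\in F(R^S)$, then some $k-r$ vertices of $S'$ lie in $R^S$. This has probability at most $\binom kr\rho^{k-r-|S'\cap(S\setminus K_0)|}$. Group the sets $S'\in\mathcal G^+$ by their intersection $T$ with $S\setminus K_0$. As no such $T$ is heavy,
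$$\mathbb E\big[|F(R^S)|\ \big|\ K=K_0\big]\le\binom kr\rho^{k-r}|\mathcal G^+|\sum_{T\subseteq S\setminus K_0}k^{-|T|}\le\frac{e\,\pi QN_k}{(1-\rho)^r}\le\frac{\tau_0}2.$$
Here we used Lemma 3.3 and $\rho r=o(1)$. Markov's inequality now gives $a_{\tau_0}(S)\ge1/\big(2\binom kr\big)$. This is at least $1/Q$, since $\theta<1$ implies $Q>2k^r$. ∎

### C.3 Proof of Theorem 1.1

It remains to analyze Algorithm 2.

**The threshold.** For a $\rho$-random $R$, let $Z=|F(R)|$ if this is at most $\tau_0$, and $Z=0$ otherwise. Summing over graphlets and using Lemma 3.5,
$$\mathbb EZ\ge\sum_S\pi a_{\tau_0}(S)\ge\frac{\pi N_k}{2Q}=\frac{\tau_0}{12Q^2}.$$
Since $Z\le\tau_0$, we get $\Pr[Z\ge\tau_0/(24Q^2)]\ge1/(24Q^2)$. Hence $\Pr[\tau<\tau_0]\le e^{-Q/24}$.

On the other hand, $\mathbb E|F(R)|\le\pi|\mathcal G^+|\le\pi QN_k$. So $\mathbb E\tau\le24Q^6\pi N_k$, and $\tau\le48Q^6\pi N_k$ with probability at least $1/2$.

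Except with probability $e^{-n^{\Omega(1)}}$, therefore, all trials have $\tau\ge\tau_0$ and at least a third of them have $\tau\le48Q^6\pi N_k$. Fix such thresholds. The trials remain independent.

**The output.** A trial selects a given graphlet $S$ in Step 3 with probability $\pi a/\tau$, where $a=a_\tau(S)$. In Step 5 we have $\mathbb EJ=\sum_{i=0}^{Q^2-1}(1-a)^i$. So the trial returns $S$ with probability
$$\frac{\pi}{\tau Q^2}\Big(1-(1-a)^{Q^2}\Big).$$
The last factor is at most $1$. By Lemma 3.5, it is at least $1-e^{-Q}$ for all but a $2n^{-2}$ fraction of graphlets. Conditioned on success, each trial is therefore within distance $O(n^{-2})$ of uniform.

At least $Q^9/3$ trials succeed with probability at least $1/(96Q^8)$ each. So all trials fail with probability $e^{-\Omega(Q)}$.

**Memory.** We abort if any random set has more than $2\rho n$ vertices, which happens with probability $e^{-n^{\Omega(1)}}$. The total error remains below $1/n$.

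There are $O(Q^{12})$ random sets and candidates. The edges incident with each take $O(\rho n^2)$ bits, for a total of $O(n^{1.94})$. The families $F(\cdot)$ are counted and sampled by enumerating $k$-sets, and are never stored. The graph $W$ takes $\tilde O(\theta^{1/3}n^2)$ bits. These two bounds also cover the cases in which $G$ is stored.

Finally, $\theta^{1/3}=\tilde O(n^{-1/(600r)})$ and $r=O(k/\log n)$. Since $k\le\log^2n$, the factor $1/k$ is absorbed by $\tilde O(\cdot)$. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

**Isolating the gadget.** At most $\frac{n^k}{k!}2^k1000^{-k/2}$ sets of size $k$ contain more than $k/2$ gadget vertices. The reservoir and $z$ alone give at least $(n/2)^{k-1}/(k-1)!$ graphlets. The ratio is at most $n\,4^k1000^{-k/2}=o(1)$. So with probability $1-o(1)$, a uniform graphlet has at most $k/2$ gadget vertices, and in particular contains $z$.

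Condition on containing $z$, and on the part of the graphlet in the other gadgets, which we may assume has size at most $k/2$. Call a subset $S$ of our gadget and the reservoir *feasible* if $S\cup\{z\}$ is connected. The rest of the graphlet is a uniform feasible set of some fixed size $k'\in[k/2-1,k]$.

**Weights.** The *core* of $S$ is its set of layer vertices and hubs. Fix $(i,j)\in X\cap Y$. Take $a_i^s,b_j^s$ in every column, and the corresponding pair $L_y,R_y$ in every check. This feasible core has $\kappa=2t+16(t-1)\le k/10$ vertices. Together with $z$, it is adjacent to all points of the gadget and the reservoir. Let $n'\ge n/2$ be the number of these points.

Define $x$ by $x/(1+x)=(k'-\kappa)/n'$. Then $1/(4\Lambda)\le x\le4/\Lambda$, so $hx\le4\varepsilon$. Give each feasible set weight $x^{|S|}$, and put $w_0=x^\kappa(1+x)^{n'}$. The binomial distribution with parameters $n'$ and $x/(1+x)$ has mode $k'-\kappa$. Hence the sets of size $k'$ with the above core have total weight at least $w_0/(n+1)$.

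It suffices to show that the non-revealing feasible sets, of all sizes, have total weight at most $w_0/n^2$.

The total weight of the feasible sets with a given core, divided by $w_0$, is at most a product of local factors:

- a layer with $u$ core vertices contributes $x^{u-1}$;
- a check with $u$ core hubs that miss $v$ of its points contributes $x^{u-2}(1+x)^{-v}$.

All constants hidden below are absolute, provided $\varepsilon\le1/16$.

**Checks.** A check is *clean* if its core hubs are exactly $L_y,R_y$ for some *value* $y$. These two hubs share no point. By feasibility, each of them must then have a core neighbor in its own layer.

Let $\varphi$ be the sum of the factors over all other states of a check. States with at least three hubs contribute at most $\sum_{u\ge3}(2q)^ux^{u-2}=O(q^3x)$. Each of the $O(q^2)$ remaining states contributes at most $x^{-2}(1+x)^{-D/4}\le x^{-2}n^{-3}\le x$. So $\varphi=O(q^3x)$, and $q\varphi=O(\varepsilon)$.

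**Steps.** On either side ($A$ or $B$), *step $s$* consists of layer $s+1$ and the four checks between layers $s$ and $s+1$. A step is *regular* if its checks are clean and its layer has exactly one core vertex.

We sum over cores step by step. The value of a clean check is the relevant digit of a core vertex in the preceding layer. If that layer has $u$ core vertices, we pay for the choice of all these values by multiplying its factor by $\max\{u,1\}^4$. When bounding a step, we may then regard the values of its clean checks as fixed.

Consider a step with $f$ checks that are not clean and with $u\ge1$ core vertices in its layer. These vertices must exhibit the $4-f$ prescribed digits, so they can be chosen in at most $(u/q)^{4-f}h^u/u!$ ways. The contribution of all such states is at most
$$\binom4f(q\varphi)^f(hx)^{u-1}\frac{u^8}{u!}.$$
This equals $1$ in the regular case $(f,u)=(0,1)$. Its sum over all other pairs $(f,u)$ is $O(\varepsilon)$. If $u=0$, then $f=4$, and the contribution is at most $\varphi^4/x=O((hx)^3)=O(\varepsilon)$.

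Thus the regular states of a step contribute at most $1$. Its irregular states contribute at most $C_2\varepsilon$, for a constant $C_2\ge1$. The first layer on each side contributes $1/x+O(h)=O(\Lambda)\le n$.

**Non-revealing sets have many irregular steps.** Suppose steps $s-1$, $s$ and $s+1$ are regular on both sides. Then columns $s$ and $s+1$ have one core vertex in each layer. The clean checks between them force both columns to use the same pair $(i,j)$.

Consider $b_j^s$, its eight adjacent core hubs, and their points in $S$. The only possible edge from this set to the rest of $S\cup\{z\}$ is $a_i^sb_j^s$, so that edge is present. The same holds in column $s+1$. One of the two columns is odd and the other is even, so $(i,j)\in X\cap Y$ and $S$ reveals the gadget.

A non-revealing set therefore has at least $\lfloor(t-1)/3\rfloor\ge t/4$ irregular steps. There are at most $4^t$ choices for the set of irregular steps. With $\varepsilon_0=1/(256C_2)$, the total weight of non-revealing sets is at most
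$$w_0\cdot n^2\cdot4^t(C_2\varepsilon)^{t/4}=w_0/n^2.\qquad∎$$

### D.2 Proof of Theorem 1.2

Take $C=64/\gamma$. If $k<(32/\gamma)\log n$, the bound is trivial.

Suppose $k>n/\log n$, and let $X,Y\subseteq[k-2]$. Take an edge $uv$. Join each $i\in[k-2]$ to $u$ if $i\notin X$, and to $v$ if $i\notin Y$. Leave all other vertices isolated. A $k$-graphlet exists exactly when $X\cap Y=\emptyset$. Hence $pM=\Omega(k)=\Omega(n^2/(k\log^2n))$.

In the remaining range, split a disjointness instance on $gh^2$ elements among the $g$ gadgets. Alice streams the fixed edges and the odd columns, and Bob streams the even columns. They simulate the sampler with at most $2pM$ bits of communication. For every column in which the output has exactly one vertex per layer, they test whether the corresponding pair lies in $X\cap Y$. This costs $O(gt\log h)=o(gh^2)$ bits, since $t\le\log n=O(h)$.

They never report a false intersection. By Lemma 4.1, if the sets intersect they find a common element with probability at least $2/3-o(1)$. Therefore
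$$pM=\Omega(gh^2)=\Omega\Big(\frac{k}{t\log n}\cdot\frac{n^{2-32/t}}{k^2}\Big).$$
The theorem follows from $t\le\log n$ and $32/t\le C(\log n)/k+64/\log n$. ∎

### D.3 Proof of the Lower Bound in Theorem 1.3

For $k>n/10^4$, use the $\Omega(k)$ reduction above. Otherwise put $d=\lfloor n/(10^4k)\rfloor$ and $D=n/4$. Fix a graph $\Gamma$ on $n/2$ vertices with maximum degree $d$ and $\Omega(nd)$ edges. Alice streams a subgraph of $\Gamma$. Bob wants to know whether it contains an edge $uv$ of $\Gamma$. He attaches $D$ new leaves to $u$ and another $D$ to $v$.

Call a $k$-set *pure* if it consists of $u$, $v$ and new leaves. There are $P=\binom{2D}{k-2}$ pure sets. They are graphlets exactly when $uv$ is present.

Suppose it is present, and put $\eta=3edk/D<0.004$. Consider a graphlet that meets $\{u,v\}$ in a given nonempty set and has $i$ other vertices in $\Gamma$. By Lemma 2.1, applied in Alice's graph, these can be chosen in at most $\binom{(i+2)d}{i}\le(3ed)^i$ ways. The graphlets that are not pure fall into three classes.

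- Those containing both $u$ and $v$ number at most $\sum_{i\ge1}(3ed)^i\binom{2D}{k-2-i}\le P\sum_{i\ge1}\eta^i\le P/100$.
- Those containing exactly one of them number at most $2\binom D{k-1}\sum_{i\ge0}(2\eta)^i\le3D\,2^{2-k}P=o(P)$, since $k\ge2\log n$.
- Those containing neither lie inside $\Gamma$. By Lemma 2.1, they number at most $n(3ed)^{k-1}\le n^2\eta^{k-2}P=o(P)$.

So the sampler outputs a pure set with probability at least $0.64$ if $uv$ is present, and at most $1/3$ otherwise. The one-way lower bound gives $M=\Omega(nd)=\Omega(n^2/k)$. ∎
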